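# The Gap Above Second Order in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev, Guerraggio and Rocca gave second-order sufficient conditions for unconstrained vector problems ordered by a pointed closed convex cone with nonempty interior. They also showed that every isolated minimizer of order two satisfies these conditions. We ask how far the order can be raised in this converse when the objective is smooth. The limit is 4 in the scalar case and 3 for polyhedral cones of dimension at least two. For every nonpolyhedral semialgebraic cone it lies in $(2,8/3]$, and for a suitable cone in $\mathbb R^3$ it is 2.

We compute the limit for every symmetric cone and every number of variables. For $r\times r$ matrices with the semidefinite order and at least $r$ variables it equals $2^{r+1}/(2^r-1)$, and for $r\ge2$ a quadratic objective attains it. Finally, with the dimensions unrestricted, we list the exact orders that occur in polynomial problems with the scalar, Pareto and semidefinite orders.

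*Key words:* Vector optimization, isolated minimizers, second-order optimality conditions, symmetric cones, error bounds.

*Math. Subject Classification:* 90C29, 90C46, 90C22.

## 1 Introduction

Throughout, $C\subset\mathbb R^n$ is a pointed closed convex cone with nonempty interior and $C'$ is its positive polar. Given $f:\mathbb R^m\to\mathbb R^n$, we consider the problem

$$f(x)\to\min,\quad x\in\mathbb R^m,$$

with respect to $C$. A point $x^0$ is an *isolated minimizer of order* $\alpha>0$ if, for some $\kappa>0$ and all $x$ near $x^0$,

$$\operatorname{dist}\big(f(x)-f(x^0),-C\big)\ge\kappa\|x-x^0\|^\alpha. \tag{1}$$

The order is *exact* if the opposite inequality, with another constant, holds along a sequence of points $x\ne x^0$ tending to $x^0$. We do not require $\alpha$ to be an integer. Property (1) becomes weaker as $\alpha$ grows.

Liu, Neittaanmäki, Křížek [13] obtained second-order conditions for polyhedral cones. Ginchev, Guerraggio, Rocca [7, Theorem 5] extended them to arbitrary cones and added a converse: (1) with $\alpha=2$ implies the sufficient conditions. For a smooth scalar function much less is needed, since (1) with any $\alpha<4$ forces a positive definite Hessian. This suggests asking which number replaces 4 in the vector case.

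The theorem in [7] reads the same for all cones, but the answer to this question depends on the cone. For symmetric matrices of size $1,2,3,4,\dots$ with the semidefinite order it is

$$4,\quad \frac83,\quad\frac{16}7,\quad\frac{32}{15},\quad\dots$$

Section 2 recalls the second-order conditions and states the problem. Section 3 gives two-sided bounds for an arbitrary cone and shows that, among semialgebraic cones, orders strictly between 2 and 3 occur precisely for the nonpolyhedral ones. Section 4 contains the main result, the exact answer for all symmetric cones. Section 5 describes the orders beyond the gap, and Section 6 compares the results with earlier work.

## 2 Second-order conditions and degenerate minimizers

We take $x^0=0$ and $f(0)=0$. The letters $K$ and $\kappa$ denote positive constants, which depend only on the data and may change from line to line. A function is of class $\mathcal C^{k,1}$ if its $k$-th derivative is locally Lipschitz.

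Fix $e\in\operatorname{int}C$ and put

$$\Xi=\{\xi\in C'\mid\langle\xi,e\rangle=1\},\qquad \sigma(y)=\max_{\xi\in\Xi}\langle\xi,y\rangle .$$

The set $\Xi$ is compact and convex, and $\sigma$ is sublinear. Moreover $\sigma(y+\lambda e)=\sigma(y)+\lambda$, and $\sigma(y)\le\lambda$ if and only if $\lambda e-y\in C$. Hence $\max(\sigma(y),0)$ is comparable with $\operatorname{dist}(y,-C)$, and (1) is equivalent to $\sigma(f(x))\ge\kappa\|x\|^\alpha$ near 0 (compare [7, Proposition 6]). The origin is a *w-minimizer*, that is a locally weakly efficient point, if $\sigma(f(x))\ge0$ near 0.

For $f$ of class $\mathcal C^{2,1}$ write

$$f(x)=Ax+B(x,x)+O(\|x\|^3),$$

with $A$ linear and $B$ symmetric bilinear. Let $V=\operatorname{im}A$, let $P$ be the orthogonal projection onto $V$, and fix a linear map $R:V\to\mathbb R^m$ with $AR=\mathrm{id}$. The normalized Lagrange multipliers form the set $\Lambda=\Xi\cap V^\perp$. We call a unit vector $u$ a *degenerate direction* if

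$$Au\in-C\quad\text{and}\quad\langle\xi,B(u,u)\rangle\le0\ \text{ for all }\xi\in\Lambda .$$

In these terms [7, Theorem 5] gives the following.

**Theorem 1** *Let 0 be a w-minimizer of a $\mathcal C^{2,1}$ function $f$. Then $\Lambda\ne\emptyset$, and 0 is an isolated minimizer of order two if and only if there is no degenerate direction.*

A w-minimizer will be called *degenerate* if it is not isolated of order two. Such a point may still have an order below three.

**Example 1** Order the symmetric $2\times2$ matrices by the semidefinite cone and take $e=I$, so that $\sigma$ is the largest eigenvalue. Let

$$f(t,w)=\begin{pmatrix}-w&t^2\\ t^2&w^2\end{pmatrix}.$$

Near the origin $\varepsilon=\sigma(f(t,w))$ satisfies $w^2\le\varepsilon$ and $t^4\le(\varepsilon+w)(\varepsilon-w^2)\le2\varepsilon^{3/2}$. On the curve $w=t^{4/3}$, $t>0$, we have $\varepsilon\le2t^{8/3}$. Thus the origin is an isolated minimizer of exact order $8/3$.

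**Problem 1** *Find the infimum $\alpha_m(C)$ of the numbers $\alpha$ for which some $\mathcal C^\infty$ function $f:\mathbb R^m\to\mathbb R^n$ has a degenerate isolated minimizer of order $\alpha$. Find also $\alpha(C)=\inf_m\alpha_m(C)$.*

For smooth data, the converse in [7] therefore extends to every order below $\alpha(C)$ and to no order above it. Smoothness beyond $\mathcal C^2$ is needed for any such extension, as the scalar functions $|x|^{2+\theta}$, $\theta>0$, show.

## 3 Arbitrary ordering cones

We begin with two lemmas. They turn an inequality for approximate multipliers into a point at which $\sigma\circ f$ is small.

**Lemma 1** *Let $V$ be a subspace with orthogonal projection $P$, and let $\eta\ge0$, $\delta>0$. If $\langle\xi,y\rangle\le\eta(1+\|P\xi\|/\delta)$ for all $\xi\in\Xi$, then there is $v\in V$ with $\|v\|\le\eta/\delta$ and $\sigma(y+v)\le\eta$.*

**Proof** By the minimax theorem,

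$$\min_{v\in V,\ \|v\|\le\eta/\delta}\ \max_{\xi\in\Xi}\langle\xi,y+v\rangle=\max_{\xi\in\Xi}\Big(\langle\xi,y\rangle-\frac\eta\delta\|P\xi\|\Big)\le\eta.\qquad\square$$

**Lemma 2** *Let $f$ be $\mathcal C^{2,1}$ and $\|u\|=1$. Suppose that $t>0$ and $\eta\ge0$ are sufficiently small and*

$$\langle\xi,B(u,u)+t^{-1}Au\rangle\le\eta\,(1+\|P\xi\|/t)\quad\text{for all }\xi\in\Xi. \tag{2}$$

*Then there is $x$ with $t/2\le\|x\|\le2t$ and $\sigma(f(x))\le Kt^2(\eta+t)$.*

**Proof** Apply Lemma 1 with $y=B(u,u)+t^{-1}Au$ and $\delta=t$, and put $x=tu+t^2Rv$. Then $\|x-tu\|\le Kt\eta$ and $f(x)=t^2(y+v)+O(t^2\eta+t^3)$. $\square$

We now attach an exponent to the cone alone. Call a pair $(V,y)$, consisting of a subspace and a vector, *admissible* if $\Xi\cap V^\perp$ is nonempty and the maximum of $\langle\cdot,y\rangle$ on it is zero. Its modulus is

$$\omega(\delta)=\max\{\langle\xi,y\rangle\mid\xi\in\Xi,\ \|P\xi\|\le\delta\}.$$

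This function is nondecreasing and concave, and $\omega(\delta)\to\omega(0)=0$ as $\delta\to+0$ by compactness. Consequently

$$\langle\xi,y\rangle\le\omega(\delta)(1+\|P\xi\|/\delta),\quad\xi\in\Xi,\ \delta>0. \tag{3}$$

Let $\gamma(C)$ be the infimum of the set consisting of 1 and of all $\gamma>0$ for which some admissible pair satisfies $\liminf_{\delta\to+0}\omega(\delta)/\delta^\gamma>0$.

**Theorem 2** *If $n\ge2$, then*

$$2+\gamma(C)\le\alpha(C)\le\min\Big(3,\ \frac4{2-\gamma(C)}\Big).$$

*In particular, $\alpha(C)>2$ if and only if $\gamma(C)>0$.*

**Proof** Let 0 be a degenerate isolated minimizer of order $\alpha$, so that $\alpha>2$. For the lower bound we may assume $\alpha<3$. Take a degenerate direction $u$ and choose $\lambda\ge0$ so that $(V,B(u,u)+\lambda e)$ is admissible. Since $\langle\xi,Au\rangle\le0$ on $\Xi$, inequality (3) gives (2) with $\eta=\omega(t)$. By Lemma 2,

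$$\kappa t^\alpha\le Kt^2(\omega(t)+t)$$

for all small $t$. Hence $\omega(t)\ge\kappa t^{\alpha-2}$ for small $t$, and $\gamma(C)\le\alpha-2$.

Since $n\ge2$, there is $y\notin C\cup(-C)$. The function $f(t)=t^3y$ has exact order 3, so $\alpha(C)\le3$. This finishes the proof if $\gamma(C)=1$.

Otherwise let $(V,y)$ be admissible with $\omega(\delta)\ge\kappa_0\delta^\gamma$ for small $\delta$, where $\gamma<1$. Define the quadratic function

$$f(t,v)=v+t^2y+\|v\|^2e,\quad(t,v)\in\mathbb R\times V. \tag{4}$$

Testing with a vector $\xi$ that attains $\omega(\delta)$, we obtain

$$\sigma(f(t,v))\ge t^2\omega(\delta)-\delta\|v\|+\|v\|^2\ge\kappa_0t^2\delta^\gamma-\tfrac12\delta^2+\tfrac12\|v\|^2 .$$

For $\delta=(\kappa_0t^2)^{1/(2-\gamma)}$ the right side equals $(\delta^2+\|v\|^2)/2$. Thus 0 is isolated of order $4/(2-\gamma)$. It is degenerate, because $(1,0)$ is a degenerate direction. Taking the infimum over $\gamma$ proves the upper bound. $\square$

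The next example shows that, in the generality of [7], the order two cannot be raised at all, even for quadratic functions.

**Example 2** Put $\theta(a)=1/(2-\log a)$ for $0<a\le1$ and $\theta(0)=0$. This function is increasing and concave. Let $e=(1,0,0)$ and let $C\subset\mathbb R^3$ be the positive polar of

$$\Xi=\{(1,a,b)\mid0\le a\le1,\ |b|\le\theta(a)\}.$$

The pair $V=\mathbb R(0,1,0)$, $y=(0,0,1)$ has modulus $\theta$ on $[0,1]$. Function (4) becomes $f(t,v)=(v^2,v,t^2)$. Its minimizer 0 is degenerate and is isolated of every order $\alpha>2$.

**Corollary 1** *Let $C$ be semialgebraic and $n\ge2$. If $C$ is polyhedral, then $\alpha(C)=3$. Otherwise $2<\alpha(C)\le8/3$, and some quadratic function of two variables has a degenerate isolated minimizer of order $8/3$.*

**Proof** For a polyhedral cone Hoffman's error bound [8] gives $\omega(\delta)\le K\delta$ for each admissible pair, whence $\gamma(C)=1$.

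For a semialgebraic cone we use the following form of the Łojasiewicz inequality [1, Theorem 1]. If $g,h$ are continuous semialgebraic functions on a compact semialgebraic set and $h^{-1}(0)\subset g^{-1}(0)$, then $|g|^L\le K|h|$. Here $L$ depends only on the ambient dimension and on the degrees of the polynomials describing the set and the two graphs. Take $g(\xi)=\max(\langle\xi,y\rangle,0)$ and $h(\xi)=\|P\xi\|$ on $\Xi$. One $L$ serves for all admissible pairs, so $\gamma(C)\ge1/L>0$.

Suppose that $C$ is not polyhedral. Then $\Xi$ is a semialgebraic convex body in the hyperplane $\langle\xi,e\rangle=1$, and it is not a polytope. An open dense part of its relative boundary consists of finitely many connected smooth hypersurfaces [3, Chapter 9]. If all of them were flat, the boundary would lie in finitely many hyperplanes and $\Xi$ would be a polytope.

Hence there are affine coordinates $(z,a)$, centred at a boundary point, in which $\Xi$ is locally given by $a\ge g(z)$. Here $g$ is smooth and convex, $g(0)=0$, $g'(0)=0$, and $H=g''(0)\ne0$. If $(z,0)\in\Xi$, then $g(\tau z)=0$ for small $\tau>0$, and so $Hz=0$. Choose $z^0$ with $\langle Hz^0,z^0\rangle=1$. Write the affine functions $a$ and $\langle Hz^0,z\rangle$ as $\langle\xi,v\rangle$ and $\langle\xi,y\rangle$. The pair $(\mathbb Rv,y)$ is admissible, and the points $(\tau z^0,g(\tau z^0))$ show that $\omega(\delta)\ge\kappa\sqrt\delta$ for small $\delta$. Now use (4) with $\gamma=1/2$. $\square$

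## 4 Symmetric cones

A symmetric cone is the cone of squares of a Euclidean Jordan algebra $\mathcal J$. Let $r$ be its rank and $s$ the number of its irreducible factors, and put $d=r-s$. The orthant $\mathbb R^n_+$ has $r=s=n$. A Lorentz cone of dimension at least three has $r=2$, $s=1$. The cone $\mathbb S^r_+$ of positive semidefinite $r\times r$ matrices has rank $r$ and $s=1$. Both $r$ and $s$ add under products.

Our main result solves Problem 1 for all these cones.

**Theorem 3** *Let $C$ be a symmetric cone and $m\ge1$. Then $\alpha_m(C)=2+1/N$, where*

$$N=\begin{cases}2^m-1,& m\le d,\\ 2^d,& m>d,\ s\ge2,\\ 2^d-\frac12,& m>d,\ s=1.\end{cases}$$

*More precisely, the following statements hold.*

(Gap) *Let $f:\mathbb R^m\to\mathcal J$ be $\mathcal C^{2,1}$, and $\mathcal C^{3,1}$ if $r=1$. If 0 is a degenerate w-minimizer, then for each small $t>0$ there is $x$ with $t/2\le\|x\|\le2t$ and $\sigma(f(x))\le Kt^{2+1/N}$.*

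(Sharpness) *Some polynomial function $f:\mathbb R^m\to\mathcal J$, quadratic if $d\ge1$, has an isolated minimizer of exact order $2+1/N$.*

In particular $\alpha_m(\mathbb S^r_+)=2^{r+1}/(2^r-1)$ for $m\ge r$.

### 4.1 The gap

The first lemma holds for any cone. The loss in Lemma 2 comes from the mixed term $2B(tu,x-tu)$. When the multiplier is unique and $Au=0$, a choice of sign and a second correction remove this loss.

**Lemma 3** *Let $f$ be $\mathcal C^{2,1}$ and let $u$ be a degenerate direction with $Au=0$. Suppose that $\Lambda=\{\xi^0\}$ and $\|\xi-\xi^0\|\le K\|P\xi\|^\gamma$ on $\Xi$, where $0<\gamma\le1/2$. Then for each small $t>0$ there is $x$ with $t/2\le\|x\|\le2t$ and $\sigma(f(x))\le Kt^{4/(2-\gamma)}$.*

**Proof** Put $\delta=t^{2/(2-\gamma)}$. Then $t^2\delta^\gamma=\delta^2$, $\delta=o(t)$ and $t^3\le\delta^2$. If $\langle\xi^0,y\rangle\le0$, then

$$\langle\xi,y\rangle\le K\|y\|\,\|P\xi\|^\gamma\le K\|y\|\delta^\gamma(1+\|P\xi\|/\delta),\quad\xi\in\Xi .$$

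By Lemma 1 there is $v\in V$ with

$$\|v\|\le K\|y\|\delta^{\gamma-1},\qquad\sigma(y+v)\le K\|y\|\delta^\gamma. \tag{5}$$

Apply (5) to $y^1=t^2B(u,u)$. We get $v^1$ with $\|v^1\|\le K\delta$ and $\sigma(y^1+v^1)\le K\delta^2$.

Next choose the sign in $y^2=\pm2tB(u,Rv^1)$ so that $\langle\xi^0,y^2\rangle\le0$. As $\|y^2\|\le Kt\delta$, a second application of (5) gives $v^2$ with $\|v^2\|\le K\delta^2/t$ and $\sigma(y^2+v^2)\le K\delta^2$.

With the same sign put $x=\pm tu+Rv^1+Rv^2$. Then $\|x\|=t+o(t)$. Since $Au=0$,

$$f(x)=(y^1+v^1)+(y^2+v^2)+O\big(t\|v^2\|+\|v^1\|^2+\|v^2\|^2+t^3\big).$$

The remainder is $O(\delta^2)$, so $\sigma(f(x))\le K\delta^2$. $\square$

We use the spectral and Peirce decompositions of $\mathcal J$, for which see [5, Chapters III and IV]. Property (1) does not depend on the norm, so we may take $\langle y,z\rangle=\operatorname{tr}(y\circ z)$ and let $e$ be the unit. Then $C'=C$, and $\|\xi\|\le1$ on $\Xi$.

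For an idempotent $c$, let $\pi_c$ be the orthogonal projection onto the subalgebra $\mathcal J_c=\{y\mid c\circ y=y\}$. The cone of squares of $\mathcal J_c$ is $C_c=C\cap\mathcal J_c$. It is self-dual in $\mathcal J_c$, whence $\pi_cC\subset C_c$. For matrices, $c$ is an orthogonal projector and $\pi_cy=cyc$. If $c_1,\dots,c_s$ are the components of $c$ in the simple ideals of $\mathcal J$, put

$$d(c)=\sum_{i=1}^s\max(\operatorname{rank}c_i-1,\,0).$$

Thus $d(e)=d$. The next two lemmas are a form of the error bounds of Sturm [16] and Lourenço [14]. We include proofs because we need to count the steps.

**Lemma 4** *Let $c$ be an idempotent and $0\ne\pi_cz\in C_c$. There is an idempotent $c'\in\mathcal J_c$ of smaller rank such that $\pi_{c'}z=0$ and*

$$\|\xi-\pi_{c'}\xi\|\le K\langle\xi,z\rangle^{1/2}\quad\text{for }\xi\in C_c,\ \|\xi\|\le1 .$$

*If $d(c')=d(c)$, the exponent $1/2$ can be replaced with 1.*

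**Proof** Write $\pi_cz=\sum\lambda_ip_i$ with $\lambda_i>0$ and orthogonal idempotents $p_i\in\mathcal J_c$. Put $p=\sum p_i$ and $c'=c-p$. Then $\pi_{c'}z=0$ and $\langle\xi,p\rangle\le K\langle\xi,z\rangle$.

Let $\xi=\xi_1+\xi_{1/2}+\xi_0$ be the orthogonal decomposition with $p\circ\xi_\lambda=\lambda\xi_\lambda$. Here $\xi_1=\pi_p\xi$ and $\xi_0=\pi_{c'}\xi$. The eigenvalues of $\xi$ lie in $[0,1]$, so $\xi-\xi\circ\xi\in C$ and

$$\|\xi_1\|^2+\tfrac12\|\xi_{1/2}\|^2=\langle\xi,p\circ\xi\rangle=\langle\xi\circ\xi,p\rangle\le\langle\xi,p\rangle .$$

This is the first estimate. If $d(c')=d(c)$, each nonzero component of $p$ in a simple ideal equals the corresponding component of $c$. Then $\xi_{1/2}=0$ and $\|\xi_1\|\le\operatorname{tr}\xi_1=\langle\xi,p\rangle$. $\square$

**Lemma 5** *For each idempotent $c$ and subspace $V$ there are an idempotent $c^*\in\mathcal J_c$ and an integer $\ell$ such that*

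$$C_c\cap V^\perp\subset C_{c^*},\qquad0\le\ell\le\min\big(d(c)-d(c^*),\ \dim\pi_cV\big),$$

$$\operatorname{dist}(\xi,C_c\cap V^\perp)\le K\|P\xi\|^{2^{-\ell}}\quad\text{for }\xi\in C_c,\ \|\xi\|\le1 .$$

**Proof** We use induction on the rank of $c$. Suppose first that $V^\perp$ contains a relative interior point $\hat\xi$ of $C_c$. This includes the case $c=0$. The projection $\xi'$ of $\xi$ onto $\mathcal J_c\cap V^\perp$ satisfies $\|\xi-\xi'\|\le K\|P\xi\|$. For a larger $K$ we then have $\xi'+K\|P\xi\|\hat\xi\in C_c\cap V^\perp$. So we can take $c^*=c$ and $\ell=0$.

Otherwise, separation in $\mathcal J_c$ gives a nonzero element of $C_c$ orthogonal to $\mathcal J_c\cap V^\perp$. It has the form $\pi_cz$ with $z\in V$. Take $c'$ from Lemma 4 and put $\xi'=\pi_{c'}\xi$. Since $\langle\xi,z\rangle\le K\|P\xi\|$, we have

$$\|\xi-\xi'\|+\|P\xi'\|\le K\|P\xi\|^{1/2},$$

and the exponent can be taken to be 1 if $d(c')=d(c)$. In particular $C_c\cap V^\perp=C_{c'}\cap V^\perp$. Also $\dim\pi_{c'}V<\dim\pi_cV$, because $\pi_{c'}$ annihilates $\pi_cz$.

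Apply the induction hypothesis for $c'$ to $\xi'$, obtaining $c^*$ and $\ell'$. The claim follows with $\ell=\ell'$ if $d(c')=d(c)$, and with $\ell=\ell'+1$ if $d(c')<d(c)$. $\square$

**Proof of the Gap.** Let $u$ be a degenerate direction. If $r=1$, then $A=0$ and $B(u,u)\le0$. Since $f(tu)\ge0$ for small $t$ of both signs, its quadratic and cubic terms vanish. Thus $f(tu)=O(t^4)$, as required.

Let $r\ge2$, so that $N\ge1$. The cone $C\cap V^\perp$ is generated by $\Lambda$, whence

$$\langle\xi,B(u,u)\rangle\le K\operatorname{dist}(\xi,C\cap V^\perp),\quad\xi\in\Xi. \tag{6}$$

Take $c^*$ and $\ell$ from Lemma 5 with $c=e$, and put $k=\min(m,d)$. Then $\ell\le k$ and $N\ge2^k-1$. By (6), condition (2) holds with $\eta=Kt^{2^{-\ell}}$. Lemma 2 therefore proves the assertion whenever $2^\ell\le N$. This covers the case $\ell<k$ and the case $m>d$, $s\ge2$.

It remains to consider $\ell=k\ge1$, with $m\le d$ or $s=1$. Put $\gamma=2^{-k}$. There are two possibilities.

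$1^0$. $Au\ne0$. Apply Lemma 4 with $c=e$ and $z=-Au\in C\cap V$. If $m\le d$, then $\dim\pi_{c'}V\le m-1=k-1$. If $m>d$, then $s=1$ and $d(c')\le d-1=k-1$. In either case the estimate of Lemma 5 for $c'$ holds with exponent $2\gamma$. Applying it to $\pi_{c'}\xi$ and using (6), we get

$$\langle\xi,B(u,u)\rangle\le K\langle\xi,z\rangle^\gamma+K\|P\xi\|^{2\gamma}.$$

By Young's inequality the first term is at most $t^{-1}\langle\xi,z\rangle+Kt^{\gamma/(1-\gamma)}$. The second is at most $Kt^{2\gamma}(1+\|P\xi\|/t)$. Since $2\gamma\ge\gamma/(1-\gamma)$, condition (2) holds with $\eta=Kt^{\gamma/(1-\gamma)}$. Now $\gamma/(1-\gamma)=1/(2^k-1)\ge1/N$, and Lemma 2 gives the assertion.

$2^0$. $Au=0$. Then $k=\ell\le\dim V\le m-1$. Hence $m>d$, $k=d$ and $s=1$. From $\ell=d$ we get $d(c^*)=0$, so $c^*$ has rank at most one. The nonempty set $\Lambda$ is therefore a single point $\xi^0$, an idempotent of rank one. As $\langle\xi,e\rangle=\langle\xi^0,e\rangle=1$ for $\xi\in\Xi$,

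$$\|\xi-\xi^0\|\le K\operatorname{dist}(\xi,\mathbb R_+\xi^0)\le K\|P\xi\|^\gamma .$$

Lemma 3 applies, and $4/(2-\gamma)=2+1/N$. $\square$

### 4.2 The extremal problems

Choose a Jordan frame in each simple ideal, and single out one element $b_i$ of the $i$-th frame. Denote the remaining frame elements by $a_1,\dots,a_d$, and let $i(j)$ be the index of the ideal containing $a_j$. The joint Peirce space of $a_j$ and $b_{i(j)}$ is nonzero. Any element $h_j$ of it with $\|h_j\|^2=2$ satisfies $h_j\circ h_j=a_j+b_{i(j)}$, and we fix one. For matrices one can take $b_1=E_{rr}$, $a_j=E_{jj}$ and $h_j=E_{jr}+E_{rj}$.

The elements $a_j,b_i,h_j$ are mutually orthogonal, and $e=\sum a_j+\sum b_i$. For all real $\lambda,\mu$,

$$\lambda^2a_j+\mu^2b_{i(j)}+\lambda\mu h_j\in C,$$

since the square of this element is $\lambda^2+\mu^2$ times the element itself. By self-duality,

$$\langle y,h_j\rangle^2\le4\langle y,a_j\rangle\langle y,b_{i(j)}\rangle\quad\text{for all }y\in C. \tag{7}$$

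**Proof of the Sharpness.** Adding $\|x'\|^2e$ in new variables $x'$ preserves any exact order greater than two. We may therefore assume $m\le d+1$. Put $k=\min(m,d)$, $\gamma=2^{-k}$ and

$$M=\sum_{j=1}^k(w_ja_j+w_{j+1}h_j).$$

Define $f$ as follows.

(i) If $m\le d$, let $x=(w_1,\dots,w_k)$, $w_{k+1}=w_1^2$ and $f=-M$.

(ii) If $m=d+1$ and $s=1$, let $x=(w_1,\dots,w_k,t)$, $w_{k+1}=t^2$ and $f=-M+w_1^2e$.

(iii) If $m=d+1$ and $s\ge2$, take $x$ and $w_{k+1}$ as in (ii), and let $f=-M+w_1^2e+tw_1(b_1-b_2)$.

For $k=0$ this means $M=0$ and $w_1=t^2$. For $k\ge1$ all three functions are quadratic.

Let $\varepsilon>\sigma(f(x))$, so that $y=\varepsilon e-f(x)\in C$. The inequalities $\langle y,b_i\rangle\ge0$ give $\varepsilon\ge0$ in all cases, $w_1^2\le\varepsilon$ in (ii) and (iii), and $|tw_1|\le\varepsilon$ in (iii). Since $\varepsilon>\sigma(f(x))$ is arbitrary, it follows that $\sigma(f(x))\ge0$ and $\varepsilon>0$. We also get $\langle y,b_i\rangle\le2\varepsilon$, so (7) yields

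$$w_{j+1}^2\le2\varepsilon(\varepsilon+|w_j|),\quad1\le j\le k .$$

The numbers $\rho_j=1+|w_j|/\varepsilon$ thus satisfy $\rho_{j+1}\le3\sqrt{\rho_j}$. By induction $\rho_{j+1}\le9\rho_1^{2^{-j}}$. Therefore

$$|w_j|\le9(\varepsilon+|w_1|)\ \text{ for all }j,\qquad|w_{k+1}|\le9\varepsilon^{1-\gamma}(\varepsilon+|w_1|)^\gamma. \tag{8}$$

Now let $x$ and $\varepsilon$ be small.

In case (i), if $\varepsilon\ge|w_1|$, then $\|x\|\le K\varepsilon$. Otherwise $\|x\|\le K|w_1|$ and $|w_1|^{2-\gamma}\le K\varepsilon^{1-\gamma}$. In both situations $\varepsilon\ge\kappa\|x\|^{(2-\gamma)/(1-\gamma)}$.

In case (ii), (8) gives $|w_j|\le K\sqrt\varepsilon$ and $t^2\le K\varepsilon^{1-\gamma/2}$. Hence $\varepsilon\ge\kappa\|x\|^{4/(2-\gamma)}$.

In case (iii), again $|w_j|\le K\sqrt\varepsilon$. Moreover $|t|(\varepsilon+|w_1|)\le2\varepsilon$, so (8) gives $|t|^{2+\gamma}\le K\varepsilon$. Hence $\varepsilon\ge\kappa\|x\|^{2+\gamma}$.

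In each case the exponent is $2+1/N$. Letting $\varepsilon$ decrease to $\sigma(f(x))$, we see that 0 is isolated of this order.

Finally we exhibit a degenerate direction. Let $u$ be the unit vector of the $w_1$-axis in (i), and of the $t$-axis in (ii) and (iii). Then $Au=-a_1$ or $Au=0$. If $k=0$, then $B=0$. If $k\ge1$, then $B(u,u)=-h_k$, and $V$ is spanned by $a_1$ and the vectors $a_j+h_{j-1}$, $2\le j\le k$. By (7), an element of $C$ orthogonal to $a_j$ is orthogonal to $h_j$. Every $\xi\in\Lambda$ is therefore orthogonal, successively, to $a_1,h_1,a_2,\dots,h_k$.

So $u$ is degenerate. By Theorem 1 and the Gap, the order $2+1/N$ is exact. $\square$

**Remark 1** For a symmetric cone with $d\ge1$ we have $\gamma(C)=2^{-d}$. Indeed, Lemma 5 gives $\gamma(C)\ge2^{-d}$. For the opposite inequality take $k=d$, the space $V$ just described, and $y=-h_d$. By (3) and Lemma 1 there are $w_1,\dots,w_d$ such that, with $w_{d+1}=1$, we have $\sigma(-M)\le\omega(\delta)$ and $|w_1|\le K\omega(\delta)/\delta$. The derivation of (8) applies to $-M$ and gives $\omega(\delta)\ge\kappa\delta^{2^{-d}}$ for small $\delta$.

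Thus both bounds of Theorem 2 are attained, the lower one by the reducible cones and the upper one by the irreducible cones. In particular $\gamma(C)$ alone does not determine $\alpha(C)$.

## 5 The possible orders

For a Lorentz cone there is a second gap, which extends from $8/3$ to 3.

**Theorem 4** *Let $C$ be a Lorentz cone of dimension at least three and let $f$ be $\mathcal C^{2,1}$. A degenerate isolated minimizer of some order less than 3 has exact order $8/3$.*

**Proof** Here $d=k=1$. In the proof of the Gap, the cases $\ell=0$ and $1^0$ give the bound $Kt^3$, so they are excluded. Hence every degenerate direction satisfies $Au=0$, and $\Lambda=\{b\}$ with $b$ an idempotent of rank one.

Put $a=e-b$ and $H=\{a,b\}^\perp$. As $V^\perp$ misses $\operatorname{int}C$, the space $V$ contains a nonzero element of $C$. This element is orthogonal to $b$, so it is a multiple of $a$. Thus $V=\mathbb Ra\oplus H_0$ with $H_0\subset H$. Let $H_1$ be the orthogonal complement of $H_0$ in $H$.

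For each degenerate direction $u$, the $H_1$-component of $B(u,u)$ is nonzero. Otherwise $B(u,u)\in V-\mathbb R_+b$, condition (2) holds with $\eta=Kt$, and Lemma 2 again gives the bound $Kt^3$.

Put $Q(x)=\langle b,B(x,x)\rangle$. If $Ax'=-wa$ with $w>0$, then $x'/\|x'\|$ is not a degenerate direction, so $Q(x')>0$. On the subspace $A^{-1}(\mathbb Ra)$ the form $Q$ is therefore positive semidefinite, and $w$ vanishes on its kernel. Hence $Q(x')\ge\kappa w^2$ on this subspace.

By Theorem 3 it suffices to prove that 0 is isolated of order $8/3$. Suppose instead that $\varepsilon=\sigma(f(x))=o(t^{8/3})$ along a sequence with $t=\|x\|\to+0$ and $x/t\to u$. Dividing $\sigma(f(x))$ by $t$ and $\langle b,f(x)\rangle$ by $t^2$, we see that $u$ is degenerate. Write

$$Ax=-wa+h,\qquad\varepsilon e-f(x)=Wa+Gb+Z,\qquad h\in H_0,\ Z\in H .$$

Then $W,G\ge0$, and $\|Z\|^2\le2WG$ by (7). Furthermore

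$$W=w+O(t^2),\qquad\|h\|\le\|Z\|+Kt^2,\qquad\|Z\|\ge\kappa t^2,$$

where the last inequality comes from the $H_1$-component.

Applying the estimate for $Q$ to $x'=x-Rh$ and using $W\le Kt$, we find

$$G=\varepsilon-Q(x)+O(t^3)\le\varepsilon-\kappa w^2+Kt\|h\|+Kt^3\le\varepsilon-\kappa w^2+Kt^{3/2}\sqrt G+Kt^3 .$$

It follows that $G+w^2\le K(\varepsilon+t^3)=o(t^{8/3})$. Then $\kappa t^4\le\|Z\|^2\le2WG=o(t^4)$, a contradiction. $\square$

When the dimensions are unrestricted, all exact orders can be listed.

**Theorem 5** *Let $f$ range over the polynomial functions in any number of variables. The exact orders of isolated minimizers form the set*

(a) $\{2,4\}\cup(\mathbb Q\cap[6,\infty))$ *for $C=\mathbb R_+$;*

(b) $\{1,2\}\cup(\mathbb Q\cap[3,\infty))$ *when $C$ ranges over all orthants $\mathbb R^n_+$;*

(c) $\{1\}\cup(\mathbb Q\cap[2,\infty))$ *when $C$ ranges over all cones $\mathbb S^r_+$.*

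**Proof** *No other orders occur.* The function $t\mapsto\min_{\|x\|=t}\sigma(f(x))$ is semialgebraic and positive for small $t$. It is therefore asymptotic to $\kappa t^\alpha$ with $\alpha$ rational [3]. Since $f$ is locally Lipschitz, $\alpha\ge1$. If $\alpha>1$, some unit vector satisfies $Au\in-C$, and $\sigma(f(tu))\le Kt^2$ gives $\alpha\ge2$. Theorem 3 excludes $(2,3)$ in (b) and $(2,4)$ in (a).

In (a) the order 1 is impossible, because $f'(0)=0$. If $\alpha>2$, the splitting lemma gives smooth local coordinates in which $f=\|x'\|^2+g(x'')$, where $g\ge0$ vanishes to second order. Its cubic part vanishes too. If its quartic part is positive definite, then $\alpha=4$. Otherwise $g(tu)=O(t^5)$ for some $u\neq0$. Nonnegativity improves this to $O(t^6)$, so $\alpha\ge6$.

*The orders in (a) and (b) occur.* The functions $(x,-x)$, $x^2$ and $x^4$ give 1, 2 and 4. Write a rational $\alpha\ge3$ as $\alpha=\nu+2+p/q$, with integers $\nu\ge1$ and $0\le p<q$. Take variables $X=(x_0,\dots,x_q,z_0,\dots,z_q)$ and put $x_{q+1}=0$. Let $g$ have the components

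$$x_j^2-x_{j-1}x_{j+1}\ \ (1\le j<q),\qquad x_q^2-x_0^3,$$

$$x_0(x_j-x_{j+1})-z_j^2\ \ (0\le j\le q),\qquad x_0^\nu x_p^2 .$$

For $x_j=t^{1+j/(2q)}$ and suitable $z_j\in[0,t]$, the last component equals $t^\alpha$ and the others vanish.

Suppose that $\|g(X)\|=o(\|X\|^\alpha)$ along a sequence $X\to0$. The quadratic parts of the components vanish at each limit point of $X/\|X\|$. At such a point $x_q=\dots=x_1=0$, and $x_0=0$ would force all $z_j$ to vanish as well. Hence $t=|x_0|$ is comparable with $\|X\|$, and all components are $o(t^3)$.

The component $x_q^2-x_0^3$ now shows that $x_0=t$ and $|x_q|\sim t^{3/2}$. The components containing $z_j$ give $x_j\ge x_{j+1}-o(t^2)$. So $x_q\sim t^{3/2}$, and $x_j\ge(1-o(1))t^{3/2}$ for all $j\le q$. The first group of components then yields $x_{j-1}x_{j+1}/x_j^2\to1$.

The numbers $\log(x_j/t^{1+j/(2q)})$ thus have second differences and end values tending to zero, so all of them tend to zero. This gives $x_0^\nu x_p^2\sim t^\alpha$, a contradiction. Consequently $f=(g,-g)$ has exact order $\alpha$, and the scalar function $\|g\|^2$ has exact order $2\alpha$.

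*The orders in (c) occur.* Diagonal matrices give all the orders in (b). Let $\alpha=2+p/q$ with integers $0<p<q$. Let $f(t,w_0,\dots,w_q)$ be block diagonal with the blocks

$$-\begin{pmatrix}w_{j-1}&w_j\\ w_j&w_{j+1}\end{pmatrix}\ \ (1\le j<q),\qquad w_0,\quad t^2-w_p,\quad tw_q,\quad-tw_q,\quad w_q^2 .$$

For $w_j=t^{\alpha-j/q}$ and small $t>0$ its largest eigenvalue is $t^\alpha$.

Conversely, let $|t|\le1$ and $\sigma(f)<\varepsilon\le1$. Then $\varepsilon>0$, and we put $z_j=|w_j|+\varepsilon$. The $2\times2$ blocks give $z_j\le2\sqrt{z_{j-1}z_{j+1}}$. Hence $\log z_j+j^2\log2$ is a convex sequence, and

$$z_j\le Kz_0^{1-j/q}z_q^{j/q}.$$

We also have $z_0\le2\varepsilon$, $z_q\le2\sqrt\varepsilon$, $|t|z_q\le2\varepsilon$ and $t^2\le z_p$. Therefore $|w_j|\le K\sqrt\varepsilon$ for all $j$, and $|t|^\alpha\le K\varepsilon$. The exact order is $\alpha$. $\square$

## 6 Comparison results

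Later work on the conditions of [7], such as Bednařík, Pastor [2], weakens the smoothness assumptions and keeps the order two. Isolated minimizers of higher integer order are treated by Ginchev [6], Jiménez [10] and Ivanov [9], and real orders by Kruger, López, Yang, Zhu [12]. These papers give criteria for a point to have a prescribed order. The question here is which orders a given cone permits. We know of no earlier determination of the thresholds in Theorem 3 for nonpolyhedral cones.

The closest work in method is that of Sturm [16] on linear matrix inequalities and its extension to symmetric cones by Lourenço [14]. Both rest on the facial reduction of Borwein, Wolkowicz [4], and Lemmas 4 and 5 follow their argument. Inserting their exponent $2^{-d}$ into Theorem 2 gives only $\alpha(C)\ge2+2^{-d}$. This is not sharp for any irreducible cone: for Lorentz cones it gives $5/2$ instead of $8/3$. The exact values need Lemma 3 and the separate treatment of $Au\ne0$.

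The chain of square roots in $M$ is also a known device. It underlies Sturm's worst-case example and Khachiyan's example of large solutions of semidefinite programs, see Pataki, Touzov [15]. The additional ingredient in Section 4.2 is the choice of the quadratic terms.

Effective Łojasiewicz inequalities, such as those of Kollár [11] and Basu, Mohammad-Nezhad [1], bound the order from above. Growth exponents of a maximum of finitely many analytic functions are studied for spherical codes in [17]. Our scalar and polyhedral statements are elementary and serve for comparison, and we make no claim of priority for them.

Theorem 3 can also be read as a statement about error bounds. Let $f$ be a smooth function with values in the symmetric $r\times r$ matrices, with $f(0)=0$, and suppose that

$$\|x\|\le K\operatorname{dist}(f(x),-\mathbb S^r_+)^\theta\quad\text{near }0 .$$

If $\theta>\frac12-2^{-r-1}$, then such an estimate also holds with $\theta=\frac12$. For $\theta=\frac12-2^{-r-1}$ and $m\ge r$ this implication is false.

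For a general cone we have only located $\alpha(C)$ between the two bounds of Theorem 2. By Remark 1, an exact formula would have to use more about the cone than the exponent $\gamma(C)$.
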